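# ADVERSARIAL ROBUSTNESS IN NEARLY THE SPACE OF COUNT-MIN SKETCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Count-Min Sketch estimates the frequencies of $n$ items under insertions and deletions, up to an $\epsilon$ fraction of the total count, in $O(\epsilon^{-1}\log n)$ words. This guarantee breaks down when updates depend on earlier answers. The known solutions that withstand polynomially many adaptive queries take space at least quadratic in $1/\epsilon$, and so must every linear sketch that is correct on all inputs.

We give a data structure that has the guarantee of Count-Min Sketch against adaptive adversaries and takes $O(\epsilon^{-1}\log n\,(\log\log n)^3)$ words. It needs neither a random oracle nor a cryptographic assumption. The bound is optimal up to the factor $(\log\log n)^3$.

## 1 INTRODUCTION

In frequency estimation, a multiset over $n$ possible items changes through insertions and deletions, and a small data structure has to report approximately how often a given item occurs. The task arises wherever exact counts are too expensive to keep, for instance in network measurement (Estan and Varghese (2002)).

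The standard solution is Count-Min Sketch (CMS), due to Cormode and Muthukrishnan (2005). For a frequency vector $\boldsymbol a$, it never underestimates, and with high probability it overestimates by at most $\epsilon\|\boldsymbol a\|_1$.

**Adversarial robustness.** This analysis of CMS assumes that the input is fixed in advance. In the model of Ben-Eliezer et al. (2022), an adversary instead chooses each operation after seeing all previous answers.

Our starting point is the paper *Adversarial Robustness of Count-Min Sketch*, cited below as ARCMS. Its Theorem 6 shows that, with a random oracle, a CMS with $O(\epsilon^{-1}\log(Q/\delta))$ rows and $O(1/\epsilon)$ buckets per row survives $Q$ adaptive operations with probability $1-\delta$. Its Theorem 7 treats universal hashing and is also quadratic in $1/\epsilon$. In both results, robustness costs an extra factor of $1/\epsilon$ in space.

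**Our results: nearly optimal space.** We replace this factor by a power of an iterated logarithm. Suppose that the adversary makes at most $Q$ queries and that the multiset never has more than $M$ elements. Let $\lambda=\lceil\log(8nQM/(\epsilon\delta))\rceil$. Theorem 9 answers all queries with the CMS guarantee, with probability at least $1-\delta$, using

$$O\!\left(\epsilon^{-1}\lambda\log^3\lambda\right)$$

words of $O(\lambda)$ bits, including all hash seeds. The adversary may be computationally unbounded and may make any number of updates. When $Q$, $M$, $1/\epsilon$ and $1/\delta$ are at most polynomial in $n$, the bounds compare as follows.

| Method | Words | Robust |
|---|---|---|
| Standard CMS | $O(\epsilon^{-1}\log n)$ | no |
| ARCMS | $O(\epsilon^{-2}\log n)$ | yes |
| Nelson et al. (2014) | $O(\epsilon^{-2}\min\{\log n,(\log n/\log\frac1\epsilon)^2\})$ | yes |
| Hassidim et al. (2022) | $\tilde O(\epsilon^{-1}\sqrt Q)$ | yes |
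| Gribelyuk et al. (2026a), heavy hitters | $\mathrm{poly}(1/\epsilon,\log n)$ | yes |
| **Theorem 9** | $O(\epsilon^{-1}\log n\,(\log\log n)^3)$ | yes |

For $n^{-0.9}\le\epsilon\le1/8$ and $Q,M\ge n^2$, every solution needs $\Omega(\epsilon^{-1}\log n)$ words (Fact 2).

Our data structure is not a CMS with new parameters. Its constants are large, its queries are slower than those of CMS, and it assumes integer updates. It improves on the space bound of ARCMS once $1/\epsilon$ grows faster than $(\log\log n)^3$.

**Our results: techniques.** A small CMS can list, for every input, $O(1/\epsilon)$ candidates that include all frequent items. The difficulty is to estimate the frequencies of these candidates. We combine three ideas.

1. We start new sketches in the middle of the stream and, from then on, count the updates to the current candidates exactly. Every other item was infrequent at that moment, so the new sketch has missed little of it. As a result, errors do not accumulate over restarts.
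2. A new sketch becomes useless if $\|\boldsymbol a\|_1$ later drops far below its value at the restart. We give a recursive restart schedule under which a usable sketch is always available, with high probability.
3. Keeping a highly reliable sketch at each position of this schedule would cost an extra logarithmic factor. We instead use sketches with constant failure probability and pass their answers through $O(\log\lambda)$ *checkers* of increasing reliability.

**Related results.** Deterministic sketches, such as those of Nelson et al. (2014), are automatically robust. However, Li et al. (2018) prove that a linear sketch that separates frequent from infrequent items for all non-negative vectors needs $\Omega(\epsilon^{-2})$ counters when $n=\Omega(\epsilon^{-2})$.

The closest recent work is by Gribelyuk et al. (2026a), who use restarted sketches and correctors to find $\ell_2$ heavy hitters robustly in $\mathrm{poly}(1/\epsilon,\log n)$ space. Gribelyuk et al. (2026b) estimate the second moment robustly in $\epsilon^{-2}\mathrm{polylog}(n)$ space. Both papers allow negative frequencies, which we do not. We know of no earlier bound for our problem that is subquadratic in $1/\epsilon$ and polylogarithmic in the other parameters. Appendix B identifies the ideas that we borrow.

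## 2 REVIEW OF THE MODEL AND THE BUILDING BLOCKS

**Preliminaries.** Let $[n]=\{0,\dots,n-1\}$. Logarithms are binary. For $\epsilon,\delta\in(0,1)$ and $\lambda$ as above, a *word* has $O(\lambda)$ bits. We set

$$L=\lceil\log\lambda\rceil,\qquad \theta_\ell=4\ell+2,\qquad r_\ell=2^{\ell+2}.$$

Let $K$ be the smallest power of two that is at least $4\theta_L/\epsilon$. Let $k=10K$ and $B=2^{30}K$, so that $k/B\le2^{-26}$.

**Frequency estimation.** The vector $\boldsymbol a\in\mathbb Z^n$ is initially zero, and an update $(i,\Delta)$ adds the integer $\Delta$ to $a_i$. At all times, $\boldsymbol a\ge0$ and $\|\boldsymbol a\|_1\le M$. A query about $x$ should return an *$\epsilon$-estimate*, meaning a number in $[a_x,\,a_x+\epsilon\|\boldsymbol a\|_1]$. The adversary sees the answers but not the memory.

One counter maintains $\|\boldsymbol a\|_1$ exactly. Queries made when $\boldsymbol a=0$ are answered by $0$ and ignored from now on. The *scale* $\sigma$ of any other query is the smallest power of two that is at least $\|\boldsymbol a\|_1$. Thus $1\le\sigma<2M$. We always write $\tau=\sigma/K$.

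**Known bounds.** The first fact below follows Li et al. (2018) and Cheraghchi and Nakos (2020). The second follows Jowhari et al. (2011). We prove both in Appendix A.

**Fact 1** (Filter). *There is a sketch of $O(K\lambda)$ words with the following property. With probability at least $1-2^{-\lambda}$ over its seed, simultaneously for all non-zero $\boldsymbol a\ge0$, it yields a set $T$ of at most $k$ items that contains every $i$ with $a_i>\tau$.*

**Fact 2.** *Let $n^{-0.9}\le\epsilon\le1/8$, $Q,M\ge n^2$ and $\delta\le1/2$. Every robust data structure for $\epsilon$-estimates uses $\Omega(\epsilon^{-1}\log^2n)$ bits.*

### 2.1 Hash Functions and Restarted Sketches

A *random bucket* is a set $X=h^{-1}(b)$, where $b\in[B]$ is fixed and $h:[n]\to[B]$ has uniform, pairwise independent values. Such a function takes $O(1)$ words. For $i\ne j$, we have $\Pr[i\in X]=1/B$ and $\Pr[i,j\in X]=1/B^2$.

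Apart from the filter, each of our sketches consists of random buckets. It is *started*, with fresh randomness, either at the beginning of the stream or during a query. Its *start scale* $\sigma^\circ$ is $0$ in the first case and the scale of that query in the second. Let $\boldsymbol a^\circ$ be the frequency vector at its start, and let $\boldsymbol v=\boldsymbol a-\boldsymbol a^\circ$. For each of its buckets $X$, the sketch maintains the counter $C_X=\sum_{j\in X}v_j$.

**Definition 2.1.** *A **call** asks about a list $I$ of at most $k$ distinct items at the current scale $\sigma$. It is **valid** for a sketch if $\sigma\ge\sigma^\circ$ and $a_i^\circ\le\tau$ for all $i\in I$. During a call, a bucket $X$ is **noisy** for $i$ if $i\in X$ and $\sum_{j\in X\setminus\{i\}}|v_j|>\tau$.*

**Fact 3.** *Consider a valid call and an item $i\in I$. If $i\in X$ and $X$ is not noisy for $i$, then $|C_X-a_i|\le2\tau$. If $X$ is independent of $(i,\boldsymbol v,\tau)$, then it is noisy for $i$ with probability at most $k/B^2$.*

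*Proof.* The first claim follows from $|C_X-v_i|\le\tau$ and $|v_i-a_i|=a_i^\circ\le\tau$. For the second, note that $\|\boldsymbol v\|_1\le\sigma+\sigma^\circ\le k\tau$. Given $i\in X$, the sum in Definition 2.1 therefore has mean at most $k\tau/B$. Apply Markov's inequality and multiply by $\Pr[i\in X]$. $\square$

**Environments.** We analyze each component against an *environment*. This is any process that chooses the start, the updates and the calls, may stop at any time, and sees only the component's replies. Its randomness is independent of the component's, so it suffices to consider deterministic environments.

Some proofs give the environment replies from an altered run. We let it stop whenever it would otherwise violate a requirement on its calls or updates. These requirements then hold in altered runs as well.

## 3 MAKING FREQUENCY ESTIMATION ROBUST IN NEARLY OPTIMAL SPACE

We first construct a checker, which repairs inaccurate estimates. We then arrange checkers in a recursive restart schedule, and finally combine the schedule with the filter.

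### 3.1 Checking Estimates

A *checker* is a sketch with an integer parameter $r\ge1$ and a tolerance $\theta$. Let $t=13r$. The checker has $m=20tB$ mutually independent random buckets. Initially all buckets are *free* and all items are *unmarked*.

A call supplies a guess $e$ for each item in its list. The checker *tests* these items one after another, as in Algorithm 1. Its reply consists of the returned values and the new marks.

**Algorithm 1:** Checker$(r,\theta)$

```
function test(i, e):
    if i is unmarked:
        V ← number of free buckets X with i ∈ X and |C_X − e| > (θ+2)τ
        G ← number of heads before the first tail in 2t fair coin flips
        if V + G < 2t: return e
        mark i and set τ_i ← ∞
        all free buckets containing i stop being free and become owned by i
    if τ < τ_i:                                    // a measurement of i
        z_i ← median of the counters owned by i (0 if there are none),
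              rounded to the nearest multiple of τ
        τ_i ← τ
    return z_i

routine update(i, Δ):
    add Δ to C_X for every bucket X containing i
    if i is marked: add Δ to z_i
```

The checker *overflows* if at least $k/r$ items are marked at the end of a call. It then receives no further calls. Hence fewer than $2k$ items are ever marked, and the checker takes $O(rB)$ words.

In this subsection, the environment makes at most $2^r$ calls, all valid, at no more than $r+1$ distinct scales. There are thus at most $U=k2^r$ tests. Each item is tested at most $2^r$ times and measured at most $r+1$ times. We draw the value $G$ for each test number in advance and use the same values in all runs that we compare.

**Definition 3.1.** *An item $i$ is **unlucky** if one of the following holds.*

- *(A) Some test of $i$ starts with $i$ unmarked and with at least $t$ free buckets noisy for $i$.*
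- *(B) Some test of $i$ starts with $i$ unmarked and with at most $4t$ free buckets containing $i$.*
- *(C) Condition (B) fails, and at some measurement of $i$, at least $t$ buckets owned by $i$ are noisy for $i$.*

Conditions (A) and (C) are rare because removing free buckets would not have changed any reply.

**Lemma 4.** *The expected number of items that satisfy (A) or (C) is at most $(1+7^r)\,U2^{-t}$.*

*Proof.* Fix a set $D$ of $t$ bucket indices. Suppose that all these buckets are free at the start of test $u$. We claim that the run without the buckets in $D$ gives the same replies before test $u$, and the same ownership of the other buckets. This follows by induction on the earlier tests:

- If a test leaves its item unmarked, it still does so, since removing buckets cannot increase $V$.
- If a test marks its item, then no bucket in $D$ contains the item, because that bucket would have become owned. The test is therefore unchanged.
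- A test of an already marked item reads only owned buckets.

Consequently, test $u$ has the same $(i,\boldsymbol v,\tau)$ in both runs. The run without $D$ is independent of the buckets in $D$. By Fact 3, the probability that they are all free and noisy at test $u$ is at most $(k/B^2)^t$. Since

$$\binom mt\left(\frac{k}{B^2}\right)^t\le\left(\frac{20ek}{B}\right)^t\le2^{-t},\tag{1}$$

summing over $D$ and $u$ bounds the expected number of items satisfying (A) by $U2^{-t}$.

For (C), fix $u$, $D$ and a string $c\in[6]^q$ with $0\le q\le r$. Define a simulation that omits the buckets in $D$ and forces test $u$ to mark its item $i$. At each of the first $q$ measurements of $i$, the next symbol of $c$ selects $z_i$ from the at most six multiples of $\tau$ in $[a_i-2.5\tau,\,a_i+2.5\tau]$. The simulation stops on reaching measurement $q+1$ of $i$, and it aborts if any of these steps is undefined. It is independent of the buckets in $D$. Hence the probability that it reaches this measurement with all of them noisy for $i$ is at most $(k/B^2)^t$.

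Now suppose that $i$ satisfies (C) in the real run. Let $u$ be the test that marks it. Let measurement $q+1$ be its first with at least $t$ noisy owned buckets, and let $D$ consist of $t$ of them. The item owns more than $4t$ buckets, so by Fact 3 each earlier measurement gave a value within $2.5\tau$ of $a_i$. These values are described by some string $c$.

The simulation for $(u,D,c)$ reproduces the real run up to measurement $q+1$. Indeed, the buckets in $D$ are free before test $u$, and once owned they are read only in measurements of $i$. There are $\sum_{q\le r}6^q\le7^r$ strings $c$. By (1), the expected number of items satisfying (C) is at most $7^rU2^{-t}$. $\square$

For condition (B), we add buckets instead of removing them.

**Lemma 5.** *The expected number of items that satisfy (B) is at most $3\cdot2^r\,U2^{-t}$.*

*Proof.* Suppose first that $r\ge k$. A single mark then causes an overflow. The calls therefore form a prefix of one fixed sequence, namely the one that the environment produces when nothing is ever marked.

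Consider a test of an item $i$ in this sequence. If the test takes place, every bucket that contains $i$ and no other item of the same call is free at its start. The number of such buckets is binomial with mean at least $m(1/B-k/B^2)\ge10t$. By the Chernoff bound, it is at most $4t$ with probability at most $e^{-1.8t}\le2^{-t}$. Summing over the at most $U$ tests settles this case.

Now let $r<k$. Fix $u\le U$ and $w\le2^r$. Consider the altered run in which the $u$-th distinct item tested, denoted $i$, is never marked, so that its tests just return the guess. We allow any number $\mu\ge m$ of buckets, keeping $t$ fixed. Stop at the start of the $w$-th test of $i$, and let $Z_\mu$ be the number of free buckets that contain $i$ at that moment. Set $Z_\mu=\infty$ if this test never occurs.

With $\mu=m$, the altered run agrees with the real run until the real run marks $i$. By a sum over $u$ and $w$, it therefore suffices to prove

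$$\Pr[Z_m\le4t]\le3\cdot2^{-t}.\tag{2}$$

Call a test of an unmarked item other than $i$ *sensitive* if $V+G\ge2t-1$. Condition on the buckets, on the earlier tests, and on the current test being sensitive. By the distribution of $G$, the test then marks its item with probability at least $1/2$. Hence

$$(4/3)^{\#\text{sensitive tests}}\cdot2^{-\#\text{marks}}$$

is a supermartingale that starts at $1$. There are fewer than $2k$ marks. By Markov's inequality, the probability of more than $40k$ sensitive tests is at most

$$2^{2k}(3/4)^{40k}\le2^{-13k}\le2^{-t}.$$

Fix a run with $\mu$ buckets that has $Z_\mu\le z$ and at most $40k$ sensitive tests. Add one independent bucket. With probability at least $1/B-40k/B^2\ge1/(2B)$, it contains $i$ and no item that had a sensitive test.

Such a bucket changes no reply. It takes no part in sensitive tests, which include all tests that create a mark, so it stays free. In every other test that could create a mark, it raises $V+G$ to at most $2t-1$. Thus $Z_{\mu+1}=Z_\mu+1$, and the added bucket is one of those counted by $Z_{\mu+1}$.

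The run is invariant under permutations of the buckets. Given $Z_{\mu+1}\le z+1$, the last bucket is therefore counted with probability at most $(z+1)/(\mu+1)$. Writing $f(\mu,z)=\Pr[Z_\mu\le z]$, we obtain

$$\frac{f(\mu,z)-2^{-t}}{2B}\le\frac{z+1}{\mu+1}\,f(\mu+1,z+1).$$

For $z<5t$ and $\mu\ge20tB$, this gives $f(\mu,z)\le2^{-t}+\frac12f(\mu+1,z+1)$. Applying it $t$ times, starting from $(m,4t)$, proves (2). $\square$

Call a test *exceptional* if its item is unlucky or its value $G$ exceeds $t$.

**Lemma 6.** *The expected number of exceptional tests is at most $k2^{-6r}$. Every other test returns a value within $(\theta+4)\tau$ of $a_i$, and it creates a mark only if $|e-a_i|>\theta\tau$.*

*Proof.* By Lemmas 4 and 5, the expected number of unlucky items is at most $(1+7^r+3\cdot2^r)\,U2^{-t}\le U2^{4r-t}$. Each item is tested at most $2^r$ times. The expected number of exceptional tests is therefore at most

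$$U2^{5r-t}+U2^{-t}\le k2^{7r-t}=k2^{-6r}.$$

Consider a non-exceptional test of $i$, and suppose first that it returns $z_i$. Conditions (B) and (C) fail, so the latest measurement had error at most $2.5\tau_i$. Updates preserve $z_i-a_i$, and $\tau_i\le\tau$. The error is thus at most $2.5\tau$.

Suppose next that the test starts with $i$ unmarked. More than $4t$ free buckets contain $i$, and fewer than $t$ of them are noisy. We apply Fact 3 to the remaining ones.

- If $|e-a_i|>(\theta+4)\tau$, all of them count toward $V$. Then $V>3t$, so $i$ is marked and the test returns $z_i$.
- If $|e-a_i|\le\theta\tau$, none of them counts toward $V$. Then $V+G<2t$, so no mark is created. $\square$

### 3.2 Restarting Sketches

We now define *units* of levels $0,\dots,L$. A unit answers calls until it *expires*, and receives none afterwards.

A unit of level $0$ has four independent CMS rows, each with $B$ buckets and a pairwise independent hash function. In its $j$-th call, it returns for each item the counter of that item's bucket in the $j$-th row. It expires after the fourth call.

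A unit of level $\ell\ge1$ starts with a Checker$(r_\ell,\theta_{\ell-1})$ and two units of level $\ell-1$, named *old* and *young*. Later it may also hold a third such unit, the *spare*, which receives no calls while it has this role. Updates go to all components. Calls are handled by Algorithm 2.

**Algorithm 2:** A call at scale $\sigma$ to a unit of level $\ell\ge1$

```
if σ < start scale of young:
    guesses ← call(old)
    discard young and spare, and start a new young
else:
    guesses ← call(young)
    if there is no spare, or σ < start scale of spare:
        discard the spare, if any, and start a new spare
    if young has expired:
        replace young by spare, leaving no spare
answers ← call(checker, guesses)
expire if
    (a) the sum of the scales of all calls so far is at least
        2^(r_ℓ) times the smallest of these scales, or
    (b) the checker has overflowed, or
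    (c) old has expired
return answers
```

The purpose of the spare is that an expired young unit is replaced by one whose start scale is the *smallest* scale that the expired unit served.

A call is *valid* for a unit if $\sigma$ is at least the unit's start scale, and the call is valid for every sketch inside the unit whose start scale is at most $\sigma$. We consider only environments that make valid calls. The calls that Algorithm 2 passes to its components are then valid too. In the analysis, the environment also sees the replies of all inner sketches, so it knows when each of them was started.

Rule (a) enforces the assumptions of Section 3.1. Before any call, the unit has served fewer than $2^{r_\ell}$ calls, and their scales take at most $r_\ell$ distinct values.

We also use the following observation. Until its first call, a subunit has no effect on anything outside itself. Conditioned on the history of updates, calls and replies up to that call, its randomness is therefore still fresh, and the rest of the system is an environment for it.

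**Lemma 7.** *For a unit of level $\ell$, the expected total number of answers with error greater than $\theta_\ell\tau$ is at most $k2^{-6r_\ell}$. If $\ell\ge1$, its checker overflows with probability at most $2^{-r_\ell}$.*

*Proof.* At level $0$, each row is independent of the call that it answers. Summing Fact 3 over its $B$ buckets shows that an answer has error greater than $2\tau$ with probability at most $k/B$. The expected number of such answers is at most $4k\cdot2^{-26}=k2^{-6r_0}$. For $\ell\ge1$, the first claim follows from Lemma 6.

Let $r=r_\ell$, so that $r_{\ell-1}=r/2$. At most $2^r$ subunits of level $\ell-1$ ever receive a call. Apply the first claim to each of them, conditioned on the history up to its first call. The expected number of guesses with error greater than $\theta_{\ell-1}\tau$ is then at most $2^r\cdot k2^{-3r}$.

By Lemma 6, every mark comes from such a guess or from an exceptional test. By Markov's inequality, the probability of at least $k/r$ marks is at most $r(2^{-2r}+2^{-6r})\le2^{-r}$. $\square$

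The next lemma shows that making a unit expire is expensive. Let $W$ be the sum of the scales of all calls that the unit serves. Let $Y$ be the smallest of these scales if the unit expires, and let $Y=0$ otherwise.

**Lemma 8.** *For a unit of level $\ell$ and every environment, $\mathbb E[Y]\le\kappa_\ell\,\mathbb E[W]$, where $\kappa_\ell=2^{-2^\ell-1}$.*

*Proof.* At level $0$, expiry takes four calls, so $Y\le W/4$. For $\ell\ge1$, we use induction and bound the contribution of each expiry rule to $\mathbb E[Y]$.

Under rule (a), we have $Y\le2^{-r_\ell}W$.

For rule (b), the scale $\sigma_1$ of the first call is fixed, because the environment is deterministic. Since $Y\le\sigma_1\le W$, Lemma 7 bounds the contribution by $2^{-r_\ell}\sigma_1\le2^{-r_\ell}\mathbb E[W]$.

Under rule (c), we have $Y\le Y_{\rm old}$, because the old unit serves a subset of the calls. By induction, $\mathbb E[Y_{\rm old}]\le\kappa_{\ell-1}\mathbb E[W_{\rm old}]$.

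To bound $W_{\rm old}$, let $Y_j$ and $W_j$ refer to the $j$-th young unit that receives a call, and set both to zero if there is no such unit. Let $\Phi$ be the start scale of the current young unit. By validity, $\Phi$ never falls below its initial value. It changes in two ways.

- A call to the old unit at scale $\sigma$ lowers $\Phi$ to $\sigma$. Scales are powers of two, so the decrease is at least $\sigma$.
- The expiry of the $j$-th young unit sets $\Phi$ to $Y_j$. The increase is at most $Y_j$.

The total decrease is at most the total increase, so $W_{\rm old}\le\sum_jY_j$. Applying the induction hypothesis to each young unit, conditioned on the history up to its first call, gives

$$\mathbb E[W_{\rm old}]\le\kappa_{\ell-1}\sum_j\mathbb E[W_j]\le\kappa_{\ell-1}\mathbb E[W].$$

Adding the three contributions, we get $\mathbb E[Y]\le(2^{1-r_\ell}+\kappa_{\ell-1}^2)\,\mathbb E[W]$. Finally, $\kappa_{\ell-1}^2=\kappa_\ell/2$, and $2^{1-r_\ell}\le\kappa_\ell/2$ because $r_\ell\ge2^\ell+3$. $\square$

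### 3.3 The Full Data Structure

The data structure maintains $\|\boldsymbol a\|_1$, the filter of Fact 1, and one unit of level $L$, called the *root*. All three are started at the beginning of the stream.

It also keeps a *watch list* for every past query during which some still existing sketch was started. The list stores the scale of that query, its candidate set $T$, and an estimate for each $i\in T$. Every later update $(i,\Delta)$ is added to all stored estimates of $i$.

**Algorithm 3:** A point query about $x$

```
compute σ and τ, and obtain T from the filter
for each i ∈ T that appears in a watch list of scale at most σ:
    y_i ← the current estimate of i in such a list
I ← the remaining items of T
call the root on I, obtaining y_i for each i ∈ I
store (σ, T, y) as a new watch list
delete the watch lists that are no longer needed
if x ∈ T: return y_x + θ_L·τ
else: return τ
```

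If the filter fails or the root expires, the data structure gives up.

**Theorem 9.** *Let $\epsilon,\delta\in(0,1)$ and $\lambda=\lceil\log(8nQM/(\epsilon\delta))\rceil$. Consider an adaptive adversary that makes at most $Q$ queries and any number of integer updates, keeping $\boldsymbol a\ge0$ and $\|\boldsymbol a\|_1\le M$. With probability at least $1-\delta$, every answer of Algorithm 3 is an $\epsilon$-estimate. The data structure takes $O(\epsilon^{-1}\lambda\log^3\lambda)$ words of $O(\lambda)$ bits. An update takes time $\epsilon^{-1}\mathrm{poly}(\lambda)$, and a query takes time $\epsilon^{-2}\mathrm{poly}(\lambda)$.*

*Proof.* Fix a seed for which the filter works on all vectors. This excludes an event of probability at most $2^{-\lambda}\le\delta/8$.

*Validity.* Consider a sketch in the root with start scale $\sigma^\circ\le\sigma$, and an item $i\in I$. If the sketch was started at the beginning of the stream, then $a_i^\circ=0$. Otherwise its watch list exists and has scale at most $\sigma$. By the definition of $I$, this list does not contain $i$, so Fact 1 gives $a_i^\circ\le\sigma^\circ/K\le\tau$. All calls to the root are therefore valid.

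*Failure probability.* For the root, $W\le2MQ$, and expiry implies $Y\ge1$. By Lemma 8 and $2^L\ge\lambda$, the root expires with probability at most

$$2MQ\,\kappa_L\le MQ\,2^{-\lambda}\le\delta/8.$$

By Lemma 7, it ever returns a value with error greater than $\theta_L\tau$ with probability at most $k2^{-24\lambda}$. This is at most $\delta/8$, since $k\le80\theta_L/\epsilon\le2^{6\lambda}$. From now on, assume that neither event occurs.

*Accuracy.* We show by induction on the queries that $|y_i-a_i|\le\theta_L\tau$ for all $i\in T$. For $i\in I$, this holds by assumption. Any other $y_i$ comes from a watch list of some scale $\sigma'\le\sigma$. Its error was at most $\theta_L\sigma'/K\le\theta_L\tau$ when the list was stored, and updates have not changed that error.

For $x\in T$, the answer thus lies in $[a_x,\,a_x+2\theta_L\tau]$. The same holds for $x\notin T$, where $0\le a_x\le\tau$. The answer is an $\epsilon$-estimate because

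$$2\theta_L\tau\le4\theta_L\|\boldsymbol a\|_1/K\le\epsilon\|\boldsymbol a\|_1.$$

*Space.* Let $P_\ell$ be the size of a level-$\ell$ unit that has received no call, and let $S_\ell$ be the largest size of any level-$\ell$ unit. Both are $O(B)$ for $\ell=0$. A unit that has received no call contains no spare, and a spare has received no call. Hence

$$P_\ell\le2P_{\ell-1}+O(2^\ell B),\qquad S_\ell\le2S_{\ell-1}+P_{\ell-1}+O(2^\ell B).$$

It follows that $P_\ell=O((\ell+1)2^\ell B)$ and $S_\ell=O((\ell+1)^22^\ell B)$. Since $2^L<2\lambda$ and $B=O(L/\epsilon)$, the root takes $O(\epsilon^{-1}\lambda L^3)$ words.

Each watch list takes $O(k)$ words and can be charged to a distinct sketch of at least $B$ words. The filter takes $O(K\lambda)$ words. All counters and estimates are multiples of $1/K$ of magnitude $O(M)$, and sums of scales are at most $2MQ$, so each fits in a word.

*Time.* An update makes one pass over the root and the watch lists. A query calls one unit per level, makes at most $k$ passes over the sketch that answers at that level, and starts at most one unit per level. The time bounds for the filter are in Appendix A. $\square$

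In the setting of Theorem 6 of ARCMS, the dependence on the domain size can be removed.

**Corollary 10.** *In the random oracle model, if the adversary performs at most $Q$ operations in total, then Theorem 9 holds with $\lambda=O(\log(2QM/(\epsilon\delta)))$.*

*Proof.* Use the oracle to map items to $[\lceil Q^2/\delta\rceil]$, and apply Theorem 9 to the mapped stream with failure probability $\delta/2$. Each newly used item gets an independent uniform image. Two used items therefore collide with probability at most $\delta/2$, and otherwise their frequencies and the norm are preserved. $\square$

We leave open whether the factor $\log^3\lambda$ can be removed.

## REFERENCES

- ARCMS. *Adversarial Robustness of Count-Min Sketch.* Manuscript.
- O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev (2022). A framework for adversarially robust streaming algorithms. *J. ACM*.
- M. Cheraghchi, V. Nakos (2020). Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. arXiv:2006.08420.
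- E. Cohen, X. Lyu (2023). The target-charging technique for privacy analysis across interactive computations. *NeurIPS*.
- E. Cohen, X. Lyu, J. Nelson, T. Sarlós, M. Shechner, U. Stemmer (2022). On the robustness of CountSketch to adaptive inputs. arXiv:2202.13736.
- G. Cormode, S. Muthukrishnan (2005). An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*.
- C. Estan, G. Varghese (2002). New directions in traffic measurement and accounting. *SIGCOMM*.
- E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, S. Zhou (2026a). Adversarial robustness on insertion-deletion streams. arXiv:2602.20854.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou (2026b). Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
- M. Hardt, G. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
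- A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer (2022). Adversarially robust streaming algorithms via differential privacy. *J. ACM*.
- H. Jowhari, M. Sağlam, G. Tardos (2011). Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*.
- H. Kaplan, Y. Mansour, U. Stemmer (2021). The sparse vector technique, revisited. *COLT*.
- Y. Li, V. Nakos, D. Woodruff (2018). On low-risk heavy hitters and sparse recovery schemes. arXiv:1709.02919.
- N. Littlestone, M. Warmuth (1986). Relating data compression and learnability. Manuscript.
- J. Nelson, H. Nguyen, D. Woodruff (2014). On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725.
- E. Price, J. Scarlett (2020). A fast binary splitting approach to non-adaptive group testing. *RANDOM*.

## A THE FILTER AND THE LOWER BOUND

**Proof of Fact 1.** Write items as $\lambda$-bit strings. Take the complete binary tree of depth $\lambda$ and attach a path of $\lambda$ further nodes to each leaf. Each item then determines one node at every depth $1,\dots,2\lambda$.

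Let $s=10K\lambda$. Hash the nodes to $[8K]$ by an $s$-wise independent function, given by a random polynomial with $s$ coefficients over a binary field. The filter is a CMS with $2\lambda$ rows and $8K$ buckets per row. Row $p$ places an item according to the hash of its node at depth $p$. The counters and the seed take $O(K\lambda)$ words.

Call a bucket *heavy* if its counter exceeds $\tau$. Each row has at most $K$ heavy buckets. A non-root node *survives* if it and all its non-root ancestors hash to heavy buckets in their rows. Let $T$ be the set of items whose last node survives. Since $\boldsymbol a\ge0$, this set contains every $i$ with $a_i>\tau$.

Suppose that at least $s$ nodes survive for some $\boldsymbol a$. Then there is a choice of $K$ buckets in each row, and a subtree consisting of the root and $s$ other nodes, such that all these $s$ nodes hash to chosen buckets. The number of choices of buckets is

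$$\binom{8K}{K}^{2\lambda}\le(8e)^{2K\lambda}\le2^{9K\lambda}.$$

The number of subtrees is at most the $(s+1)$-st Catalan number, which is at most $4^s$. For a fixed choice and subtree, the probability is $8^{-s}$. The total probability is therefore at most $2^{9K\lambda-s}\le2^{-\lambda}$.

Outside this event, fewer than $s$ nodes survive for every $\boldsymbol a$. Each item of $T$ has $\lambda$ surviving nodes of its own, so $|T|\le s/\lambda=k$. A search from the root finds $T$ with $O(s)$ hash evaluations, and reports failure if it meets $s$ surviving nodes. An update needs $2\lambda$ evaluations. Each evaluation takes $O(s)$ field operations. $\square$

**Proof of Fact 2.** Let $q=\lfloor1/(8\epsilon)\rfloor$ and $J=\lfloor\log_8n\rfloor$. Choose sets $A_0,\dots,A_{J-1}\subseteq[n]$ of size $q$, and insert $\boldsymbol a=\sum_j8^j\mathbf 1_{A_j}$. Then $\|\boldsymbol a\|_1\le\frac87q\,8^{J-1}\le M$, so the permitted error is at most $8^{J-1}/7$.

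Items outside $A_{J-1}$ have frequency less than $8^{J-1}/7$, while items in it have frequency at least $8^{J-1}$. Querying all items therefore reveals $A_{J-1}$. Deleting its contribution and repeating reveals all the sets, with $nJ\le Q$ queries in total.

By averaging, there is a fixed choice of random bits for which at least half of all tuples of sets are recovered in this way from the memory state after the insertions. This state must have at least $J\log\binom nq-1=\Omega(\epsilon^{-1}\log^2n)$ bits. $\square$

## B RELATIONSHIP TO PREVIOUS WORK ON ROBUST SKETCHES

Counting updates exactly for the items that pass a filter goes back to Estan and Varghese (2002). Hashing prefixes to list the candidates quickly follows Cheraghchi and Nakos (2020) and Price and Scarlett (2020).

Gribelyuk et al. (2026a) start sketches during a turnstile stream and let older sketches correct younger ones. Checking a guess and revealing a new value only when the check fails appears earlier in Hardt and Rothblum (2010). Gribelyuk et al. (2026b) use a hierarchy in which each level checks the one below and the tolerance is divided among the levels. Our units share this outline. They have no learner, and their restarts are governed by the scale-weighted accounting of Lemma 8.

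Independent buckets that are retired after contributing to positive answers are used by Cohen et al. (2022), building on Kaplan et al. (2021). Those analyses rely on differential privacy. Our checkers need error rate $2^{-\Omega(r)}$ with only $O(r)$ buckets per item on average, even for constant $r$, so we analyze them directly.

Within that analysis, the removal argument of Lemma 4 is in the spirit of sample compression (Littlestone and Warmuth (1986)). The enumeration of earlier measurements resembles the computation paths method of Ben-Eliezer et al. (2022). Bounding sensitive tests by marks in Lemma 5 is a form of target charging (Cohen and Lyu (2023)).
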